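# Completeness up to a Factor of Two for Causal Effect Identification under Partial-Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of the same system rarely record the same variables. Lee and Bareinboim (2020) gave a sound, exponential-time algorithm, GID-PO, for identifying a causal effect from such studies. A recent example shows that neither this algorithm nor the do-calculus is complete. We determine exactly how much additional measurement closes the gap. For every graph, query and collection of studies, a polynomial-time algorithm either proves that the effect is not identifiable, or identifies it after adding columns that at most double the size of each study. No intervention is changed. The factor two is optimal for every method that returns a do-calculus formula. Moreover, for some constant factor above one, no algorithm can give such a guarantee, whatever its running time or form of output. When the studies can be designed freely within budgets, we show that formulas of the GID-PO type are exactly complete and that the design problem is NP-complete.

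## 1. Introduction

Many causal questions can be answered only by combining observational and experimental studies (Pearl, 2000; Bareinboim & Pearl, 2016). Complete identification algorithms exist for one observational distribution (Shpitser & Pearl, 2006; Huang & Valtorta, 2006) and for experiments that record every variable (Lee et al., 2019; Kivva et al., 2022).

Less is known when studies record different variables. Lee and Bareinboim (2020) proved that GID-PO is sound and conjectured that it is complete. Its last step solves an exact cover problem in exponential time. Lee and Shpitser (2020) independently found the underlying sufficient condition and proved completeness for ancestral margins. Tikka et al. (2021) search over do-calculus derivations. Kivva et al. (2026) then exhibited an identifiable query that has no do-calculus derivation, which also refutes the conjecture. Karvanen (2026) gives tools for extending non-identifiability proofs and lists the general characterization as open.

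As an example, suppose a dietary program ($x$) affects salt intake ($a$), which affects blood pressure ($b$), which affects stroke ($y$). The graph is $x\to a\to b\to y$, and three studies provide $P(x,b)$, $P(a,b)$ and $P(a,y)$. GID-PO fails, because the first and third studies both account for the mechanism of $b$ and cannot be multiplied. The effect is nevertheless identifiable, by the linear-algebra argument of Kivva et al. (2026). If the first study also recorded $a$, the ordinary formula $\sum_a P(a\mid x)P(y\mid a)$ would apply.

We show that a repair of this kind exists for every identifiable effect. The contributions are as follows.

(i) A polynomial-time algorithm either proves non-identifiability or returns a formula that needs each study to at most double in size (Theorem 1). To our knowledge, this is the first completeness guarantee that covers all instances of the problem. It is in the spirit of resource augmentation (Kalyanasundaram & Pruhs, 2000).

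(ii) The factor two is optimal for the do-calculus (Theorem 2), and some constant factor above one is unattainable by any algorithm (Theorem 3).

(iii) If studies may be designed within budgets, the completeness and NP-completeness anticipated by Lee and Bareinboim both hold (Theorem 4).

Earlier work on acquiring data for identification chooses interventions under full-observability (Akbari et al., 2022) or refines the graph of a single observational study (Väänänen et al., 2026). Theorem 1 keeps both the graph and the interventions fixed.

Lee and Bareinboim describe the problem as a jigsaw puzzle in which each study supplies chunks. In those terms, Sec. 3 finds the chunks of one study. Sec. 4 shows that identifiability forces the chunks to cover the puzzle, and that overlapping chunks can be trimmed without lengthening their boundaries. Sec. 5 discusses optimality and design. The two longer proofs are in the appendices.

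## 2. Preliminaries

Capital letters denote sets of variables, and lowercase letters denote single variables or values. We write $\sum_A$ for the sum over the values of $A$. Models are structural causal models with independent exogenous variables and finite state spaces, compatible with an acyclic graph $\mathcal G$ on $V$ that has directed and bidirected edges. Let $n=|V|$. The query is $P_x(y)$ for disjoint $X,Y\subseteq V$, where $X$ may be empty.

A *study* is a family of distributions $P_{Z_i}(V_i)$ with $Z_i\cap V_i=\emptyset$. Its *hidden* variables are $H_i=V\setminus(Z_i\cup V_i)$. Let $\mathbb P$ be a collection of $m\ge1$ studies. As in Lee and Bareinboim (2020), models must satisfy $P_{Z_i}(V\setminus Z_i)>0$ for all $i$. The query is *identifiable* from $\mathbb P$ if any two such models that agree on $\mathbb P$ agree on the query.

Each variable has a nonnegative rational weight, and $w(A)$ is the total weight of $A$. Unit weights count columns. The *size* of study $i$ is $c_i=w(Z_i\cup V_i)$.

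**Definition 1 (Extension).** For $\rho\geq 1$, a *$\rho$-extension* of $\mathbb P$ is a collection $\{P_{Z_i}(V_i\cup R_i)\}_{i=1}^m$ with $R_i\subseteq H_i$ and $w(R_i)\le(\rho-1)c_i$ for every $i$.

**C-factors.** Let $Q[A]$ be the distribution of $A$ under intervention on $V\setminus A$. It depends only on the values of $A\cup pa(A)$, and we say that these variables *touch* $A$. We use two facts from Tian and Pearl (2003).

- **(Q1)** If $A'\subseteq A$ is ancestral in $\mathcal G[A]$, then $Q[A']=\sum_{A\setminus A'}Q[A]$.
- **(Q2)** If no bidirected edge joins the disjoint sets $A$ and $A'$, then $Q[A\cup A']=Q[A]\,Q[A']$.

Let $W$ consist of $Y$ and its ancestors in $\mathcal G[V\setminus X]$. This is the set $\mathbf Y^+$ of Lee and Bareinboim. Then $X^*=pa(W)\setminus W$ is contained in $X$, and $P_x(y)=\sum_{W\setminus Y}Q[W]$.

**Definition 2 (Blocks and Boundaries).** A *piece* is a c-component of $\mathcal G[W]$, and a *block* is a union of pieces. The *boundary* $\partial B$ of a block $B$ consists of the variables that touch $B$ and either lie in $X\cup Y$ or touch $W\setminus B$. The *factor* of $B$ is
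$$f[B]=\sum_{B\setminus\partial B}Q[B]=P_{\partial B\setminus B}(\partial B\cap B).$$

A variable of $B\setminus\partial B$ touches no block disjoint from $B$. Hence, by (Q2), every partition of $W$ into blocks $B_j$ gives
$$P_x(y)=\sum_{(\bigcup_j\partial B_j)\setminus(X\cup Y)}\ \prod_j f[B_j].\tag{1}$$

A *product formula* is an identity (1) in which each factor is computed from a single study by sums, products and quotients of positive quantities. This is the form of output of GID-PO.

## 3. Chunks of a Single Partially-Observed Distribution

Fix a study $P_Z(V')$ with hidden set $H$. An *$H$-link* is a bidirected edge, or a directed edge whose tail is in $H$. The *$H$-components* of a set $A$ are the connected components formed by the $H$-links of $\mathcal G[A]$. Call $A$ *$H$-saturated* if $pa(A)\cap H\subseteq A$. In that case
$$Q_H[A]=\sum_{A\cap H}Q[A]$$
does not depend on hidden variables. The study itself is $Q_H[V\setminus Z]$.

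The first lemma restates the two operations of Tian and Pearl with the hidden variables kept explicit.

**Lemma 1.** *Let $A$ be $H$-saturated with $Q_H[A]>0$. Let $A'$ be ancestral in $\mathcal G[A]$, or a union of $H$-components of $A$. Then $A'$ is $H$-saturated, and $Q_H[A']$ is obtained from $Q_H[A]$ by sums, products and quotients of positive quantities.*

*Proof.* A hidden parent of $A'$ lies in $A$, and therefore in $A'$ in both cases. The ancestral case now follows from (Q1).

For the other case, let $A_1,\dots,A_r$ be the $H$-components of $A$, and let $A^t$ be the first $t$ variables of $A$ in a topological order. Each $Q_H[A^t]$ is available by the ancestral case. A hidden variable touches at most one $A_j$, so (Q2) gives $Q_H[A^t]=\prod_jQ_H[A_j\cap A^t]$. Multiply the ratios $Q_H[A^t]/Q_H[A^{t-1}]$ over those $t$ whose variable lies in $A_j$. The product telescopes to $Q_H[A_j]$. Finally, multiply over the components contained in $A'$. ∎

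**Definition 3 (Chunk).** An $H$-component $K$ of $W$ is a *chunk* of the study if:

- **(C1)** $K\cap Z=\emptyset$;
- **(C2)** no hidden variable of $X\cup Y$ touches $K$;
- **(C3)** the hull of $K$ equals $K$.

The *hull* is computed from $F=V\setminus Z$ by two alternating replacements, repeated until nothing changes. The first replaces $F$ by $K$ and its ancestors in $\mathcal G[F]$. The second replaces $F$ by its $H$-component containing $K$.

Chunks play the role of the identified minimum viable embedding factors of Lee and Bareinboim. Every $H$-component $K$ of $W$ is a block. A hidden variable of $W$ lies in the same component as its children in $W$. Therefore (C2) implies
$$\partial K\subseteq Z\cup V'.\tag{2}$$

Any block inside a chunk becomes available once its boundary is recorded.

**Lemma 2 (Cutting a Chunk).** *Let $K$ be a chunk and $B\subseteq K$ a block. If $\partial B\cap H\subseteq R\subseteq H$, then $f[B]$ is obtained from $P_Z(V'\cup R)$ by sums, products and quotients of positive quantities.*

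*Proof.* Put $H'=H\setminus R$. Each step from $V\setminus Z$ to the hull $K$ passes to an ancestral set or to an $H$-component, and an $H$-component is a union of $H'$-components. So Lemma 1, applied with $H'$, yields $Q_{H'}[K]$.

No bidirected edge joins $B$ to $K\setminus B$. The tail of any directed edge between these sets lies in $\partial B$, and hence outside $H'$. So $B$ is a union of $H'$-components of $K$, and Lemma 1 yields $Q_{H'}[B]$. Since $B\cap H'\subseteq B\setminus\partial B$, a further summation gives $f[B]$. ∎

Conversely, a mechanism outside all chunks can be altered without the study noticing. We specify a model by one independent latent variable per bidirected edge and by kernels $k_v$, the laws of $v$ given its parents and incident latents. Every interventional probability is linear in $k_s$ if $s$ is not intervened on, and is independent of $k_s$ otherwise. Its *response* to a function $\delta$ is its change when $k_s$ is formally replaced by $k_s+\delta$.

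**Lemma 3 (Invisible Perturbation).** *Suppose $s\in W$ lies in no chunk of the study. Then there are a model with positive kernels and a function $\delta$ of the arguments of $k_s$ such that:*

1. *$\delta$ sums to zero over the values of $s$, and $|\delta|<4^{n+2}k_s$;*
2. *every entry of $P_Z(V')$ has response zero;*
3. *some entry of the query has nonzero response.*

*A description of the model and of $\delta$ can be computed in polynomial time.*

The proof is in Appendix A.

## 4. Identification with Multiple Partially-Observed Distributions

### 4.1. Covering and Uncrossing

GID-PO looks for chunks that cover $W$ exactly once. Covering $W$ at least once is necessary for identification by any method.

**Proposition 1 (Covering).** *If some $s\in W$ lies in no chunk of any study, then two models with positive kernels agree on $\mathbb P$ and disagree on the query.*

*Proof.* For each study $i$, take a model $\mathcal M^i$ and a function $\delta^i$ from Lemma 3. Let $\mathcal M$ run these $m$ models independently. Thus every variable is an $m$-tuple, and every kernel is a product. Define $\mathcal M'$ by replacing the kernel of $s$ with
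$$\prod_i k_s^i+\eta\prod_i\delta^i,\qquad \eta=4^{-(n+2)m}.$$
This is a positive kernel, by item 1 of Lemma 3.

A probability under an intervention that includes $s$ does not change. Any other interventional probability changes by $\eta$ times the product of the corresponding responses in $\mathcal M^1,\dots,\mathcal M^m$. For an entry of study $j$, the $j$-th response is zero. For the query, choose in each coordinate an entry with nonzero response. ∎

Linear perturbation of a single distribution was used by Kivva et al. (2022) under full-observability. Multiplying the perturbations allows each study to be treated separately.

To turn a cover into a partition we use uncrossing, a technique from min-max graph partitioning (Svitkina & Tardos, 2004; Lokshtanov & Marx, 2013).

**Lemma 4 (Uncrossing).** *Let blocks $D_1,\dots,D_m$ cover $W$. In polynomial time one can find disjoint, possibly empty blocks $B_i\subseteq D_i$ that cover $W$ and satisfy*
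$$w(\partial B_i)\le w(\partial D_i),\qquad \partial B_i\subseteq\textstyle\bigcup_j\partial D_j.$$

*Proof.* For a variable $a$, let $e_a$ consist of the members of $W$ among $a$ and its children, together with an extra point $*$ if $a\in X\cup Y$. Then $a\in\partial B$ exactly when $e_a$ has a point in $B$ and a point outside $B$.

Let $B$ and $D$ be blocks. If $a\in\partial(B\setminus D)$, then $e_a$ has a point in $B\setminus D$, and another that is outside $B$ or in $B\cap D$. Thus $a\in\partial B\cup\partial D$. If $a$ lies in both $\partial(B\setminus D)$ and $\partial(D\setminus B)$, then $e_a$ meets both differences, so $a\in\partial B\cap\partial D$. Summing weights gives
$$w(\partial(B\setminus D))+w(\partial(D\setminus B))\le w(\partial B)+w(\partial D).\tag{3}$$

Start from $B_i=D_i$ and visit each pair $i<j$ once. Replace $B_i$ by $B_i\setminus B_j$ if this does not increase its boundary weight. Otherwise replace $B_j$ by $B_j\setminus B_i$, which by (3) decreases the boundary weight of $B_j$. Each step preserves the union and adds no variable to the union of the boundaries. It also makes the pair disjoint, and the pair stays disjoint because blocks only shrink. ∎

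### 4.2. Algorithm

**Algorithm 1** COVER-AND-TRIM

1. Compute the chunks of every study.
2. If some variable of $W$ lies in no chunk, return the two models of Proposition 1.
3. Assign each inclusion-maximal chunk to one study that has it. Let $D_i$ be the union of the chunks assigned to study $i$.
4. Apply Lemma 4 to obtain $B_1,\dots,B_m$.
5. Return the sets $R_i=\partial B_i\cap H_i$, together with formula (1) for the nonempty blocks $B_i\cap K$, where $K$ ranges over the chunks of study $i$.

**Theorem 1 (Soundness and Completeness up to a Factor of Two).** *For every graph, query, weighting and collection $\mathbb P$, Algorithm 1 runs in polynomial time and returns one of the following:*

- *(a) descriptions of two models showing that the query is not identifiable from $\mathbb P$;*
- *(b) a 2-extension of $\mathbb P$ and a product formula that identifies the query from it. Every added variable is already recorded or intervened on in another study.*

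*In particular, (b) is returned whenever the query is identifiable from $\mathbb P$.*

*Proof.* Step 2 is correct by Proposition 1. Suppose it does not return, so that the $D_i$ cover $W$. The boundary of a union or an intersection of blocks is contained in the union of their boundaries. Hence (2) gives $\partial D_i\subseteq Z_i\cup V_i$. By Lemma 4,
$$w(R_i)\le w(\partial B_i)\le w(\partial D_i)\le c_i,\qquad R_i\subseteq\textstyle\bigcup_j(Z_j\cup V_j).$$

The chunks of one study are disjoint, so the blocks $B_i\cap K$ partition $W$. Also $\partial(B_i\cap K)\subseteq\partial B_i\cup\partial K$, so (2) gives $\partial(B_i\cap K)\cap H_i\subseteq R_i$. Lemma 2 therefore computes $f[B_i\cap K]$ from the extended study $i$.

There are at most $mn$ hulls to compute, each requiring $O(n)$ graph searches. Steps 3 and 4 compare polynomially many pairs of sets. The formula is written as a sequence of $O(n^2)$ applications of Lemma 1, with intermediate expressions shared. ∎

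The extension satisfies the sufficient condition on which GID-PO is built (Lee & Bareinboim, 2020, Lemma 3). To see this, let $V''$ be the union of the boundaries of the returned blocks, and let $I=W\setminus V''$. The generalized c-factors of the projection onto $V''$ are the factors $f[J]$ of the $I$-components $J$ of $W$. Each $J$ lies in one returned block $B$ and has $\partial J\subseteq\partial B$, so Lemma 2 identifies it.

In the introductory example the maximal chunks are $\{a,b\}$ and $\{b,y\}$. With unit weights the first is trimmed to $\{a\}$, and $a$ is added to the first study.

Outcome (b) does not assert identifiability from the original collection. The algorithm may also add columns where an exact cover exists; running GID-PO first avoids this, at exponential cost. On the following class it adds nothing.

**Corollary 1 (Nested Omissions).** *Let $H_i^\circ$ be the set of variables of $H_i\cap W$ that are ancestors of $V_i$ in $\mathcal G[V\setminus Z_i]$. If the sets $H_i^\circ$ form a chain under inclusion, then Algorithm 1 adds no variables, and so decides identifiability.*

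*Proof.* Let $K$ be a chunk of study $i$, and let $h\in K\cap H_i$. Follow a directed path in $W$ from $h$ to $Y$. It stays in $K$ up to and including its first non-hidden variable. That variable exists by (C2) and lies in $V_i$ by (C1). So $h\in H_i^\circ$, and $K$ is an $H_i^\circ$-component of $W$.

Components for nested hidden sets are nested or disjoint. Thus the maximal chunks are disjoint, $B_i=D_i$, and $R_i=\emptyset$. ∎

This contains the known complete cases of one study, full-observability and ancestral margins.

## 5. Discussion: Optimality, Computability, and Study Design

**On the Factor Two.** Fix the state spaces. An *arithmetic formula* is an expression in the available probabilities that uses constants and $+,-,\times,\div$, and never divides by zero on a positive model. Product formulas are arithmetic. So are do-calculus derivations (Kivva et al., 2026, proof of Corollary 1).

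**Theorem 2 (Optimality).** *For every $1\le\rho<2$ there is an identifiable instance, with unit weights, one treatment and one outcome, such that no $\rho$-extension admits an arithmetic formula for the query when all variables are binary.*

*Proof.* We amplify the argument of Kivva et al. (2026) by spreading each mediator over many columns. Choose $t$ with $(\rho-1)(t+2)<t$. Let $A$ and $B$ be sets of $t$ variables, each inducing a complete DAG. Add all edges from $x$ to $A$, from $A$ to $B$, and from $B$ to $y$. The studies are
$$P_{x,y}(B),\qquad P_{A,y}(B),\qquad P_A(y).$$

Let $L,C,R$ be the matrices $P(A\mid x)$, $P(B\mid A)$ and $P(y\mid B)$. The studies give $LC$, $C$ and $CR$, and the query is $LCR$. For a second model with the same studies,
$$LCR=L'C'R=L'CR=L'C'R'.$$
So the query is identifiable.

Let all variables take values $\pm1$, and let $\bar a$ and $\bar b$ be the products of the variables in $A$ and in $B$. For $|\alpha|,|\beta|,|\gamma|<1$, take $x$ uniform and
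$$L=2^{-t}(1+\alpha x\bar a),\qquad C=2^{-t}(1+\gamma\bar a\bar b),\qquad R=\tfrac12(1+\beta\bar b y).$$
In a $\rho$-extension, the first study still omits a variable of $A$, and the third still omits a variable of $B$. All available probabilities are therefore affine functions of $\gamma$, $\lambda=\alpha\gamma$ and $\mu=\beta\gamma$. The query at $x=y=1$ equals $(1+\alpha\beta\gamma)/2$.

An arithmetic formula must be defined at the positive models with $\gamma=0$. It would therefore give polynomials $N,D$ in $(\gamma,\lambda,\mu)$ with $D(0,0,0)\ne0$ and
$$\lambda\mu D=\gamma N$$
on the open set $|\lambda|,|\mu|<\gamma<1$. This is then a polynomial identity. Setting $\gamma=0$ gives $D(0,\lambda,\mu)\equiv0$, a contradiction. ∎

**On Computability.** One might hope to approach the factor one by allowing arbitrary identifying functionals and unlimited time. This is impossible.

**Theorem 3 (A Constant Factor Is Unavoidable).** *There is a constant $\rho_0>1$ such that no algorithm, on every unit-weight instance, halts with a true statement among the following two: "the query is not identifiable from $\mathbb P$" and "the query is identifiable from some $\rho_0$-extension of $\mathbb P$".*

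The proof is in Appendix B.

**On Study Design.** The factor two arises because each study keeps its old columns and its intervention. It disappears when these may be chosen freely.

Form an undirected graph on $W\cup X^*$ by joining two variables whenever they touch a common piece. For a piece $C$, let $\kappa(C)$ be the least weight of a vertex set meeting every path from $C\cup pa(C)$ to $X^*\cup Y$, including one-vertex paths. This is a minimum cut. With unit weights it is the largest number of vertex-disjoint such paths, by Menger's theorem.

**Theorem 4 (Exact Completeness for Design).**

1. *Given budgets $b_1,\dots,b_m$, some $m$ studies of sizes $c_i\le b_i$ identify the query if and only if $W$ has a partition into possibly empty blocks with $w(\partial B_i)\le b_i$. In that case the studies can be chosen to admit a product formula.*
2. *Deciding whether such studies exist is NP-complete.*
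3. *The query is identifiable from the collection of all studies of size at most $b$ if and only if $b\ge\max_C\kappa(C)$. In that case a product formula exists.*

*If $X=\emptyset$, observational studies suffice in (1) and (3).*

*Proof.* (1) Suppose the query is identifiable. By Proposition 1 and (2), the unions of the chunks of each study cover $W$ and have boundary weights at most $b_i$. Lemma 4 gives the partition. Conversely, $f[B_i]$ is itself a study of size $w(\partial B_i)$, and (1) of Sec. 2 applies. If $X=\emptyset$, then $W$ is ancestral in $\mathcal G$, and $B_i$ is a union of $(V\setminus\partial B_i)$-components of $W$. Lemma 1 then computes $f[B_i]$ from $P(\partial B_i)$.

(2) The partition is a certificate. For hardness, take unit weights, $Y=V$, and a graph consisting of disjoint bidirected paths. Then $\partial B=B$ for every block, and the problem is bin packing with item sizes in unary. That problem is NP-complete (Garey & Johnson, 1979).

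(3) By Proposition 1, Lemma 4 and part 1, it suffices to show that $\kappa(C)$ is the least boundary weight of a block containing $C$.

Let $B\supseteq C$ be a block. A variable that touches $B$ and is outside $\partial B$ is not in $X\cup Y$, and all its neighbors touch $B$. So $\partial B$ meets every path in the definition of $\kappa(C)$.

Conversely, let $T$ meet all these paths. Let $S$ be the set reachable from $(C\cup pa(C))\setminus T$ while avoiding $T$, and let $B$ be the union of $C$ and the pieces touched by $S$. Every variable touching $B$ lies in $S\cup T$. The variables of $S$ avoid $X\cup Y$ and touch only pieces of $B$. Hence $\partial B\subseteq T$. ∎

## 6. Conclusions

Every effect that is identifiable from partially-observed studies has a product formula once each study is at most doubled, and the added columns can be found in polynomial time. Two is the exact factor for the do-calculus, while freely designed studies incur no loss. For algorithms that may return arbitrary functionals, the best factor lies between $\rho_0$ and two, and we leave its value open.

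## References

Akbari, S., Etesami, J., and Kiyavash, N. Minimum cost intervention design for causal effect identification. *ICML*, 2022.

Bareinboim, E. and Pearl, J. Causal inference and the data-fusion problem. *PNAS*, 113, 2016.

Garey, M. R. and Johnson, D. S. *Computers and Intractability*. Freeman, 1979.

Huang, Y. and Valtorta, M. Pearl's calculus of intervention is complete. *UAI*, 2006.

Kalyanasundaram, B. and Pruhs, K. Speed is as powerful as clairvoyance. *Journal of the ACM*, 47, 2000.

Karvanen, J. Proving nonidentifiability in causal inference and missing data problems by extending elementary constructions. arXiv:2612.11242, 2026.

Kivva, Y., Mokhtarian, E., Etesami, J., and Kiyavash, N. Revisiting the general identifiability problem. *UAI*, 2022.

Kivva, Y., Novik, A., and Kiyavash, N. On the incompleteness of do-calculus for universal identifiability. arXiv:2611.08916, 2026.

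Lee, J. J. R. and Shpitser, I. Identification methods with arbitrary interventional distributions as inputs. arXiv:2004.01157, 2020.

Lee, S. and Bareinboim, E. Causal effect identifiability under partial-observability. *ICML*, 2020.

Lee, S., Correa, J. D., and Bareinboim, E. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

Lind, D. and Marcus, B. *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

Lokshtanov, D. and Marx, D. Clustering with local restrictions. *Information and Computation*, 222, 2013.

Pearl, J. *Causality*. Cambridge University Press, 2000.

Post, E. L. Recursive unsolvability of a problem of Thue. *Journal of Symbolic Logic*, 12, 1947.

Rogers, H. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

Shpitser, I. and Pearl, J. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

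Svitkina, Z. and Tardos, É. Min-max multiway cut. *APPROX*, 2004.

Tian, J. and Pearl, J. On the identification of causal effects. Technical Report R-290-L, UCLA, 2003.

Tikka, S., Hyttinen, A., and Karvanen, J. Causal effect identification from multiple incomplete data sources: A general search-based approach. *Journal of Statistical Software*, 99, 2021.

Väänänen, M., Cui, F., Cinelli, C., and Tikka, S. What should we measure next? Finding identification strategies by refining mechanisms. arXiv:2610.08092, 2026.

## Appendix A. Proof of Lemma 3

We use parity models, as in the hedge construction of Shpitser and Pearl (2006). Every variable is a vector of $\pm1$ coordinates, with an unused coordinate where needed. All latents are uniform. We write $k_v$ and $\delta$ as densities with respect to the uniform distribution, and set $\varepsilon=1/3$.

Let $E$ consist of the edges of $\mathcal G[W]$ and the directed edges from $X$ to $W$. Give each $e\in E$ its own sign $\sigma_e$. This is a coordinate of the tail of $e$ if $e$ is directed, and of the latent on $e$ if $e$ is bidirected. Give each $v\in Y$ a further coordinate $\tau_v$.

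For $v\in W$, let $\varphi_v$ be the product of $\sigma_e$ over the edges of $E$ at $v$, multiplied by $\tau_v$ if $v\in Y$. Set $\varphi_v=0$ outside $W$. Every variable of $W\setminus Y$ has a child in $W$. So for $v\in W$, the monomial $\varphi_v$ contains a coordinate of $v$ and has mean zero over $v$.

We evaluate the query at the entry where all coordinates of $X$ and $Y$ are $+1$. Only the kernels of $W$ enter, and we average over the latents and $W\setminus Y$. Every monomial averages to $0$ or $1$, and $\prod_{v\in W}\varphi_v$ averages to $1$.

Let $K$ be the $H$-component of $W$ containing $s$.

**Case 1: (C1) or (C2) fails.** Put $k_v=1+\varepsilon\varphi_v$ and $\delta=\varphi_s$. Item 1 is immediate. The response of the query is a sum of nonnegative terms, one of which is positive.

If $s\in Z$, the study has response zero. Otherwise its response is a linear combination of the monomials $\prod_{v\in D}\varphi_v$ with $s\in D\subseteq W\setminus Z$, averaged over latent and hidden coordinates. The sign of an $H$-link of $\mathcal G[W]$ is such a coordinate, and it occurs once at each end of the link. So a term can survive only if $D$ is a union of $H$-components, and then $K\subseteq D$.

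If (C1) fails, there is no such $D$. If (C2) fails, then $K$ contains a hidden outcome $v$, or receives an edge $e$ from a hidden treatment. The hidden coordinate $\tau_v$ or $\sigma_e$ then occurs exactly once, and the term vanishes.

**Case 2: (C1) and (C2) hold, but the hull $F$ is larger than $K$.** The set $F$ avoids $Z$ and is connected by $H$-links. Every variable of $F\setminus K$ has a child in $F$.

Give each edge of $\mathcal G[F]$ a new sign $\sigma'_e$, placed as before. For $v\in F$, let $\psi_v$ be the product of the new signs at $v$. For $v\in K$, include in $\psi_v$ also the factors of $\varphi_v$ that do not come from edges of $\mathcal G[K]$. Set $\psi_v=0$ outside $F$. Signs of internal edges cancel in pairs, so
$$\prod_{v\in K}\varphi_v=\prod_{v\in F}\psi_v.\tag{4}$$
For $v\in F$, the monomial $\psi_v$ contains a coordinate of $v$. Indeed, either $v$ has a child in $F$, or $v\in K$ and $\psi_v$ retains all the coordinates of $v$ that occur in $\varphi_v$.

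Define
$$k_v=\begin{cases}1+\varepsilon\varphi_v+\varepsilon\psi_v,&v\in K,\\(1+\varepsilon\varphi_v)(1+\varepsilon\psi_v),&v\notin K,\end{cases}\qquad\quad \delta=\varphi_s-\varepsilon^{|K|-|F|}\psi_s.$$
Outside $K$, the monomials $\varphi_v$ and $\psi_v$ share no coordinate. So all kernels are normalized and positive. Item 1 holds because $k_s\ge1/3$ and $|\delta|\le1+3^n$.

Expand a response into terms indexed by $(D,D')$, the sets of variables that contribute $\varphi$ and $\psi$. Always $s\in D\cup D'$ and $D\cap D'\cap K=\emptyset$.

*The study.* The old sign of an $H$-link of $\mathcal G[W]$ occurs in no $\psi_v$. So in a surviving term $D$ is again a union of $H$-components of $W$. The new signs force $D'=\emptyset$ or $D'=F$. Only the terms $(K\cup D_1,\emptyset)$ and $(D_1,F)$ remain, where $D_1\subseteq W\setminus(K\cup Z)$. By (4), these two terms have the same monomial. Their coefficients are
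$$\varepsilon^{|K|-1+|D_1|}\qquad\text{and}\qquad-\varepsilon^{|K|-|F|}\,\varepsilon^{|F|-1+|D_1|},$$
so they cancel.

*The query.* Here $D'\subseteq W$. Suppose a surviving term has $s\in D'$. By (C2), $K\cap H\subseteq W\setminus Y$. The new signs of the $H$-links inside $K$ are therefore averaged, which forces $K\subseteq D'$.

Some $H$-link $e$ joins $K$ to a variable $v\in F\setminus K$. We have $v\notin W$, since $K$ is an $H$-component of $W$. The edge is not directed from $v$ into $K$, since $v$ would then be a hidden treatment touching $K$. Thus $\sigma'_e$ is latent or is a coordinate of a variable in $K\cap H$. It is averaged and occurs exactly once, a contradiction.

All surviving terms therefore use $\varphi_s$ and are nonnegative. The term $(W,\emptyset)$ is positive.

Both constructions use $O(n^2)$ coordinates and have explicit kernels, which gives the time bound. ∎

## Appendix B. Proof of Theorem 3

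Fix two disjoint computably enumerable sets of words that no computable set separates (Rogers, 1967). Fix a deterministic machine with a one-way infinite tape that never moves off its left end. On a tape beginning with $z\#$, it accepts if $z$ is in the first set and rejects if $z$ is in the second, regardless of what follows. Given $z$, fill the tape periodically with $z\#\cdots\#$, using a period $p\ge6$.

We construct an instance that is identifiable if the machine accepts, and has no identifying $\rho_0$-extension if it rejects. An algorithm as in the theorem would then separate the two sets.

### B.1. A rewriting system

We use the encoding of machines by reversible rewriting due to Post (1947). Cells are indexed by integers, and each holds a letter or is empty ($\square$). Machine states carry a color $c\in\{0,1\}$, which transitions preserve. An *island* is a word $\vdash u\,q\,v\dashv$ beginning at a multiple of $p$, where $q$ is a state and $u,v$ are tape words. The *start islands* are $\alpha_c={\vdash}\,q_0^c\,{\dashv}$.

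A *window* is three consecutive cells. The following rules act on windows in either direction.

- A right transition gives $q\,a\,d\leftrightarrow a'q'd$, where $d$ is a tape symbol or $\dashv$.
- A left transition gives $d\,q\,a\leftrightarrow q'd\,a'$, where $d$ is a tape symbol.
- A nonhalting state gives $q\,{\dashv}\,\square\leftrightarrow q\,a\,{\dashv}$. Here $a$ is the initial symbol of the new tape square, which is determined by the position of the window modulo $p$.
- The accepting state may change color when it is in the middle of a window with two nonempty, nonstate neighbors.

Among disjoint islands, each rule acts on one island, possibly gaining or freeing an empty cell, and produces an island. Read from left to right, the first three kinds of rule are deterministic and never shorten an island.

If the machine accepts, then $\alpha_0$ can be rewritten to $\alpha_1$: run forward, change color, and run backward.

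If it rejects, let $\mathcal I_c$ be the set of islands whose forward run ends at the same rejecting island as that of $\alpha_c$. These islands have bounded length and color $c$, and none contains the accepting state. By determinism, $\mathcal I_c$ is closed under the rules in both directions.

### B.2. From rules to bit flips

Give each cell a *letter counter* for every letter. Give each window a *pattern counter* for every word $\alpha$ of length three over the letters and $\square$. Counters range over $\{-1,0,1\}$. Each cell at a multiple of $p$ also has two *flags* $g_0,g_1\in\{0,1\}$.

At a given window, let $e_\alpha$ be the unit vector of the pattern counter of $\alpha$. Let $[\alpha]$ be the sum of the unit vectors of the letter counters that spell $\alpha$, with $\square$ contributing nothing. We also write $g_0,g_1$ for the unit vectors of the flags. The *steps* at the window are:

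- **(P)** $e_\alpha-[\alpha]$, for each side $\alpha$ of a rule or start island there;
- **(R)** $e_\beta-e_\alpha$, for each rule $\alpha\leftrightarrow\beta$ there;
- **(S)** $g_0+e_{\alpha_0}$ and $g_1-e_{\alpha_1}$, if the window begins at a multiple of $p$.

A step may be added or subtracted if all values stay in range and all its *tested* counters are zero. The tested counters are those outside its support that belong to a cell of its window or to a window meeting its window.

Represent each counter as a difference $\xi^+-\xi^-$ of two bits. A *move* is a set of bits that may be flipped together when they are all equal. Each counter has the move $\{\xi^+,\xi^-\}$, which exchanges its two representations of zero. Each step has a move consisting of:

- its flag, if any;
- $\xi^+$ for each counter with coefficient $+1$, and $\xi^-$ for each counter with coefficient $-1$;
- both bits of every tested counter.

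Flipping this move adds or subtracts the step. Conversely, every permitted addition or subtraction is realized after choosing the representations of zero.

Store pattern counters in the first cell of their window. Then each move lies in five consecutive cells. Each cell has at most $b$ bits, where $b$ depends only on the machine.

**Claim 1.** *If the machine accepts, then for all large $k$ the moves lead from all zeros to all ones on a ring of $kp$ cells.*

*Proof.* Treat the multiples of $p$ one at a time. Create $\alpha_0$ by (S) and (P), which raises $g_0$. Rewrite it to $\alpha_1$, performing each rule by (P), (R), (P). Remove $\alpha_1$ by (P) and (S), which raises $g_1$. At the end all flags are one and all counters are zero. Represent every zero by two ones. ∎

Let $\Omega$ be a set of bit labelings of the integer line. The *follower set* of a left half-labeling is the set of right halves that complete it to a member of $\Omega$ (Lind & Marcus, 1995).

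**Claim 2.** *If the machine rejects, there is a set $\Omega$ that contains the zero labeling, is invariant under moves and shifts by $p$, has finitely many follower sets at each cut, and never has both flags of a cell raised.*

*Proof.* Build a *regular* configuration as follows. Place disjoint islands of two kinds. Members of $\mathcal I_0$ are written with value $+1$ and have flags $(1,0)$ at their first cell. Members of $\mathcal I_1$ are written with value $-1$ and have flags $(0,1)$. Everything else is zero. Then, on any disjoint windows that read exactly $\pm[\alpha]$ for a (P) step, *pack* the contents into $\pm e_\alpha$.

Consider a step applied to a regular configuration.

- A (P) step unpacks or packs its window, or else leaves both its pattern counter and a letter counter of the window nonzero.
- An (R) step applies a rule to a packed window, or else acts on an empty window and makes both its pattern counters nonzero.
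- An (S) step creates a packed start island on an empty window, or removes one. It does so with the prescribed sign and flags.

The result is regular, except in the two "or else" cases, which we call *jams*.

After a jam, any permitted step whose window meets the jammed window must have the nonzero pattern counter in its support. It is therefore a step at the same window, and must have the other nonzero counter in its support too. Only the jamming step qualifies. The range of the pattern counter allows it only to be undone.

Let $\Omega$ consist of all bit representations of regular configurations with jams on any disjoint windows. Steps on disjoint windows do not affect each other's conditions. Hence $\Omega$ is invariant under moves. It clearly contains zero, is invariant under shifts by $p$, and satisfies the condition on flags.

Describe a member of $\Omega$ by its islands, packed windows and jams. These objects have bounded length and finitely many types, and validity of a description is a condition of bounded range. Two descriptions that agree on a sufficiently large fixed neighborhood of a cut can therefore be spliced there. So the follower set of a left half is determined by which descriptions of that neighborhood it admits. There are finitely many possibilities. ∎

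### B.3. The causal instance

Let $\Gamma$ be a cycle with nodes $0,\dots,p-1$, with a leaf attached to node $j$ for each bit of cell $j$. A *cluster* is either a single cycle node, or the leaves of a move together with five consecutive cycle nodes whose cells contain that move. Each cluster induces a tree, and at most $r=5b+2$ edges leave it.

Let $t$ be the number of nodes of $\Gamma$. The causal graph has an outcome $y_v$ for each node $v$. For each edge of $\Gamma$ it has $t$ root variables, each a parent of the outcomes at both ends. There are no other edges. The query is $P(Y)$, the joint law of all outcomes.

Each cluster has one study. It intervenes on the outcomes outside the cluster. It records the outcomes inside the cluster and the roots of the edges that leave it. Its size is at most $(r+1)t$. With
$$\rho_0=1+\frac1{r+2},$$
a $\rho_0$-extension adds fewer than $t$ variables to each study.

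**Suppose the machine accepts.** Let two models, numbered $0$ and $1$, agree on the studies, and fix values $y$ of the outcomes. Every edge of $\Gamma$ meets the cycle. So the singleton clusters show that the models share the laws of all roots and the kernels at all cycle nodes.

For a labeling $\sigma$ of cell $j$, define a matrix $M_j(\sigma)$ indexed by the root values on the two cycle edges at $j$. Multiply the kernel at $j$ by the kernels of its leaves, taking each leaf from the model named by its bit. Average over the roots of the leaf edges, and multiply by the probability of the roots on the next cycle edge.

Consider the study of a move, conditioned on its recorded roots. It gives the product of the kernels in its cluster, averaged over the roots of the inner edges. This function is the same in both models. Multiplying it by the kernels of the remaining leaves of the five cells and averaging over their roots shows that the move preserves the product of the five corresponding matrices.

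Hence moves preserve the trace of the matrix product around any ring of $kp$ cells. Let $M^{(c)}$ be the product over one period with all bits equal to $c$. By Claim 1,
$$\operatorname{tr}\big((M^{(0)})^k\big)=\operatorname{tr}\big((M^{(1)})^k\big)\qquad\text{for all large }k.$$
By the invertibility of Vandermonde matrices, $M^{(0)}$ and $M^{(1)}$ have the same nonzero eigenvalues with multiplicity. So they have the same trace. The trace of $M^{(c)}$ is $P(y)$ in model $c$, and therefore the query is identifiable.

**Suppose the machine rejects.** Let $\Sigma_j$ be the finite set of nonempty follower sets at the cut before cell $j$, with $\Sigma_p$ identified with $\Sigma_0$. Define a zero-one matrix $L_j(\sigma)$ on $\Sigma_j\times\Sigma_{j+1}$ whose $(F,F')$ entry is one exactly when $F'=\{\mu:\sigma\mu\in F\}$.

Since $\Omega$ is invariant under moves, each move preserves the product of its five matrices. Let $L^{(c)}$ be the product over one period with all bits equal to $c$. The follower set of the zero left half shows that $\operatorname{tr}L^{(0)}\ge1$. The condition on flags gives $L^{(1)}=0$.

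Give each edge $e$ of $\Gamma$ a value $(i_e,s_e)$ with $s_e=\pm1$. The index $i_e$ lies in $\Sigma_j$ for the cycle edge before $j$, and in $\{0,1\}$ for a leaf edge. Identify the set of values of $e$ with a cyclic group. Let the $t$ roots of $e$ be independent and uniform in this group, and let the value of $e$ be their sum.

In model $c\in\{0,1\}$, the outcome $y_v=\pm1$ has conditional mean
$$\tfrac12\,T_v\prod_{e\ni v}s_e .$$
At a leaf with edge $e$, $T_v$ is the indicator of $i_e=c$. At cycle node $j$, $T_v$ is the entry of $L_j(\sigma)$ selected by the indices of its two cycle edges, where $\sigma$ lists the indices of its leaf edges. All kernels are positive.

Consider an extended study for a cluster $N$, and condition on its recorded roots. These have the same law in both models. Every inner edge of $N$ has an unrecorded root, so the values of the inner edges remain independent and uniform. The conditional law of the outcomes is determined by the means of $\prod_{v\in D}y_v$ for $D\subseteq N$.

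- If $\emptyset\ne D\ne N$, some inner edge has exactly one end in $D$, and its sign makes the mean zero.
- If $D=N$ is a single cycle node, the two models use the same kernel.
- If $D=N$ comes from a move, the mean is a common factor times an entry of the product of its five matrices, with the bits of the move set to $c$. This does not depend on $c$.

The two models therefore agree on every $\rho_0$-extension. However, the mean of $\prod_v y_v$ over all nodes is a common positive constant times $\operatorname{tr}L^{(c)}$. It is positive in model $0$ and zero in model $1$. So no $\rho_0$-extension identifies the query. ∎
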